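\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{remark}{Remark}

\begin{document}

\title{Attention Balance, Logit Poles, and a Short Proof of Linear Ranking Revelation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Komarova2026} shows that a rank condition on attention probabilities determines when two choice probabilities can be combined linearly to reveal the ranking of two utility indices, uniformly over exchangeable distributions of unobservables. This note gives a shorter proof of the full theorem, for three or more alternatives. Necessity is tested on the logit model along one line of index vectors. There, each column of the attention matrix produces its own pole, so the balance equations can be read off directly. Sufficiency follows from one identity, and all strict inequalities follow from one observation about connected supports. The pole argument also shows that Komarova's sufficient conditions for separators in more than two coordinates are necessary.

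\begin{description}
\item[Keywords:] Multinomial choice; Consideration sets; Rank order property; Exchangeability; Logit; Partial fractions
\end{description}
\end{abstract}

\section{Introduction}

In the random utility model of \citet{Manski1975}, the alternative with the larger deterministic index is chosen more often. Writing $v_j$ for the indices and $p_j$ for the choice probabilities, i.i.d.\ unobservables with a positive density give
\begin{equation}\label{eq:manski}
p_1\geq p_2\quad\Longleftrightarrow\quad v_1\geq v_2 .
\end{equation}
This can fail when agents choose from random consideration sets, since a good alternative may seldom be noticed. \citet{Komarova2026} determines when \eqref{eq:manski} can be repaired by recentering and reweighting $p_1$ and $p_2$. The answer is that a two-row matrix of attention probabilities must have rank below two. This characterization is Theorem~5 of that paper for $J\geq4$ alternatives and Theorem~4 for $J=3$.

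This note proves both theorems from the primitives of the model. It makes three simplifications.

The first and main one concerns necessity. The original proof fixes one outside alternative and sends the other outside indices to $\pm\infty$ in every possible pattern. It evaluates each limiting identity at three values of the remaining index, solves the resulting linear system, and recovers the individual coefficients by M\"obius inversion on the subset lattice. None of these steps is needed. A separator that works for all admissible distributions works for logit. With the logit weights $(t,t,3^3,\ldots,3^J)$, the separator is a rational function of the single variable $t$, and each violated balance equation gives it a different pole. A constant function has no poles.

The second concerns strict inequalities. The original proof uses separate arguments for the binary menu, for full support, and for saturated probabilities when $J=3$. Here one fact covers all three: if exchanging two unequal indices leaves the winning probability of one of those alternatives unchanged, that probability is zero or one.

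The third is bookkeeping. Pairing each menu with its image under the exchange of the two alternatives gives a single identity for all balanced attention structures. The identity covers $J=3$, so the separate treatment of that case reduces to two short paragraphs on relative interiors.

Several ingredients come from earlier work. Ranking alternatives by exchanging unobservables is the idea behind the extensions of \eqref{eq:manski} in \citet{GHP2005} and \citet{Fox2007}. Writing the separator as a nonnegative combination of menu-level differences is due to \citet{Komarova2026}, and identity \eqref{eq:identity} below merges two expansions from that paper. The logit formula is classical \citep{McFadden1974}, as is the linear independence of simple fractions with distinct poles. What is new, to my knowledge, is their use to obtain the balance equations, the treatment of strictness, and the converse in Theorem~\ref{th:all}.

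The necessity argument is close in spirit to the literature on identification of mixtures, where linear independence of the components is the standard criterion \citep{YS1968}. \citet{GL2008} study finite logit mixtures, and \citet{FKRB2012} exploit the logit form to identify random coefficients from local variation. \citet{Allen2024} shows that bounded index variation generally does not identify consideration probabilities when the distribution of unobservables is unknown. That obstacle does not arise here, because a claim about every distribution may be tested on a distribution of one's choosing.

Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:conclusion} concludes. The Appendix contains all proofs.

\section{Multinomial choice with consideration sets}\label{sec:model}

\subsection{Behavioral environment}

There are $J\geq3$ alternatives with latent utilities $U_j=v_j+\varepsilon_j$, where $v_j=x_j\beta_j$. An index vector $v$ is \emph{attainable} if it arises from some covariate value $\mathbf x$ and some admissible parameter $\boldsymbol\beta$. The assumptions are those of \citet{Komarova2026}.

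\begin{assumption}\label{as:errors}
For each $\mathbf x$, the law of $\boldsymbol\varepsilon$ given $\mathbf x$ is exchangeable and absolutely continuous. Its support is convex and has nonempty interior.
\end{assumption}

\begin{assumption}\label{as:menus}
A nonempty menu $A\subseteq\{1,\ldots,J\}$ is drawn with probability $\gamma_A$, independently of $(\mathbf x,\boldsymbol\varepsilon)$, and the agent picks the member of $A$ with the largest utility. Each alternative lies in some \emph{active} menu, meaning one with $\gamma_A>0$.
\end{assumption}

The attention probabilities $\gamma_A$ are fixed, and every conditional law satisfying Assumption~\ref{as:errors} is \emph{admissible}. Two alternatives are \emph{connected} if a chain of overlapping active menus leads from one to the other.

Label the pair of interest $1,2$, and let $O=\{3,\ldots,J\}$. A vector $\mathbf p$ of choice probabilities is \emph{generated} if it arises from an attainable $v$ and an admissible law. Let $\Delta^B$ be the closure of the set of generated vectors, and let $\mathcal I$ be the set of vectors generated with $v_1=v_2$. Equal indices give the vector $\boldsymbol\pi^*$ with $\pi_j^*=\sum_{A\ni j}\gamma_A/|A|$.

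\subsection{Partitioning by linear hyperplanes}

Let $\sigma$ exchange the labels $1$ and $2$, both in menus and in vectors. Define
\[
\mathcal M=\{A:\ 1\in A,\ A\cap O\neq\varnothing\},
\qquad
C=\begin{pmatrix}\gamma_A\\ \gamma_{\sigma A}\end{pmatrix}_{A\in\mathcal M}.
\]
The menus in $\mathcal M$ are $S\cup\{1,2\}$ and $S\cup\{1\}$ for nonempty $S\subseteq O$, so $C$ is Komarova's matrix $C^{(J)}_{1,2}$. Let $\Gamma_1,\Gamma_2$ be its row sums and put
\[
H(\mathbf p)=\Gamma_2(p_1-\pi_1^*)-\Gamma_1(p_2-\pi_2^*).
\]
A \emph{two-coordinate hyperplane} is a set $\{ap_1-bp_2=d\}$ with $(a,b)\neq(0,0)$. A number has the \emph{weak sign} of $v_1-v_2$ if it is either zero or of the same sign as $v_1-v_2$. In particular, it is zero when $v_1=v_2$. In the statements below, $\mathbf p$ is generated by an arbitrary attainable $v$ under an arbitrary admissible law.

\begin{theorem}[\citealp{Komarova2026}, Theorem 5]\label{th:main}
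Suppose Assumptions \ref{as:errors}--\ref{as:menus} hold, $J\geq3$, and $1$ and $2$ are connected.

\textbf{A.} The condition $\rank C<2$ holds if and only if, for all nonempty $S,T\subseteq O$,
\begin{equation}\label{eq:minors}
\gamma_{S\cup\{1\}}\gamma_{T\cup\{2\}}=\gamma_{S\cup\{2\}}\gamma_{T\cup\{1\}},
\qquad
\gamma_{S\cup\{1,2\}}\bigl(\gamma_{T\cup\{1\}}-\gamma_{T\cup\{2\}}\bigr)=0 .
\end{equation}
If $\rank C<2$, then $\mathcal I$ lies in a two-coordinate hyperplane. The converse holds when the $J-1$ index differences range over $\mathbb R^{J-1}$.

\textbf{B.} Let $\rank C=1$.
\begin{enumerate}
\item[(Bi)] If $\gamma_{\{1,2\}}>0$, then $\sgn H(\mathbf p)=\sgn(v_1-v_2)$.
\item[(Bii)] For any value of $\gamma_{\{1,2\}}$, $H(\mathbf p)$ has the weak sign of $v_1-v_2$. Hence $H(\mathbf p)>0$ implies $v_1>v_2$, and $H(\mathbf p)<0$ implies $v_1<v_2$.
\item[(Biii)] If the law has support $\mathbb R^J$, then $\sgn H(\mathbf p)=\sgn(v_1-v_2)$.
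\end{enumerate}

\textbf{C.} Let $\rank C=0$. Then no active menu meets both $\{1,2\}$ and $O$, $\gamma_{\{1,2\}}>0$, and $p_1-\pi_1^*=-(p_2-\pi_2^*)$ has the same sign as $v_1-v_2$.
\end{theorem}

With three alternatives, the characterization is formulated on the relative interior of $\Delta^B$, where the sign of $H$ is always exact.

\begin{theorem}[\citealp{Komarova2026}, Theorem 4]\label{th:three}
Suppose the hypotheses of Theorem~\ref{th:main} hold and $J=3$.

\textbf{A.} If $\rank C<2$, then $\mathcal I\cap\relint\Delta^B$ lies in a line. The converse holds when some attainable $v$ has $v_1=v_2\neq v_3$.

\textbf{B.} If $\rank C=1$ and $\mathbf p\in\relint\Delta^B$, then $\sgn H(\mathbf p)=\sgn(v_1-v_2)$.

\textbf{C.} If $\rank C=0$, then $p_3=\pi_3^*$ and $\sgn(p_1-\pi_1^*)=-\sgn(p_2-\pi_2^*)=\sgn(v_1-v_2)$.
\end{theorem}

\begin{remark}
The original converse for $J=3$ lets $v_3-v_1$ vary freely, whereas one nonzero value suffices here. For general $J$, the proof below needs only an arbitrarily short segment of one particular line of index vectors. In exchange, it uses the admissibility of the logit law, which Assumption~\ref{as:errors} guarantees. The original argument can be run with any one admissible law that does not depend on $\mathbf x$.
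\end{remark}

\subsection{Separators involving other coordinates}

For $c\in\mathbb R^J$, let $L_c(\mathbf p)=\sum_kc_k(p_k-\pi_k^*)$. Call $c$ \emph{balanced} if $c_1=1$, $c_2=-1$, and
\begin{enumerate}
\item[(i)] $c$ is constant on every active menu contained in $O$;
\item[(ii)] $(1-c_k)\gamma_A=(1+c_k)\gamma_{\sigma A}$ for all $A\in\mathcal M$ and $k\in A\cap O$.
\end{enumerate}
These are the conditions of Theorem~6 in \citet{Komarova2026}, with its second and third conditions combined. That theorem establishes their sufficiency, which is Part~A below. Part~B shows that no other linear separators exist.

\begin{theorem}\label{th:all}
Suppose the hypotheses of Theorem~\ref{th:main} hold.

\textbf{A.} If $c$ is balanced, then (Bi)--(Biii) hold with $L_c$ in place of $H$, whatever the rank of $C$.

\textbf{B.} Suppose the index differences range over $\mathbb R^{J-1}$. Every hyperplane of the simplex that contains $\mathcal I$ but not all of $\Delta^B$ equals $\{L_c=0\}$ for a balanced $c$.
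\end{theorem}

\section{Conclusion}\label{sec:conclusion}

A linear relation that holds at all index ties in the logit model holds at all index ties for every admissible distribution. The reason is that logit probabilities from different menus have different poles, unless the menus are exchanged by $\sigma$. Cancellation must therefore take place within each such pair of menus, and the balance conditions say exactly that it does.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Proofs for Section \ref{sec:model}}

Fix $\mathbf x$, and let $P$ be the law of $\boldsymbol\varepsilon$ given $\mathbf x$. Holding $P$ fixed, let $q_j^A(v)$ be the probability that $j$ has the largest utility in $A$. This is defined for all $v\in\mathbb R^J$, attainable or not, and utility ties have probability zero. For $A\ni1$, write
\[
q_A=q_1^A,\qquad D_A=q_A(v)-q_A(\sigma v).
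\]
Exchangeability gives $q_2^{\sigma A}(v)=q_A(\sigma v)$, so
\begin{equation}\label{eq:p}
p_1-\pi_1^*=\sum_{A\ni1}\gamma_A\Bigl(q_A(v)-\tfrac1{|A|}\Bigr),
\qquad
p_2-\pi_2^*=\sum_{A\ni1}\gamma_{\sigma A}\Bigl(q_A(\sigma v)-\tfrac1{|A|}\Bigr).
\end{equation}

\begin{lemma}\label{lem:sign}
Let $1\in A$ and $|A|\geq2$. Then $D_A$ has the weak sign of $v_1-v_2$. If $v_1\neq v_2$ and $D_A=0$, then $q_A(v)=q_A(\sigma v)\in\{0,1\}$.
\end{lemma}

\noindent\textbf{Proof.}
Replacing $v$ by $\sigma v$ reverses the sign of $D_A$, so it suffices to treat $v_1>v_2$. Let $g(e)=\min_{h\in A\setminus\{1\}}(v_1+e_1-v_h-e_h)$, and define $\tilde g$ in the same way from $\sigma v$. Both are continuous, and $g>\tilde g$ everywhere. Hence $D_A=P(\tilde g<0<g)\geq0$. If this open event is null, it misses the support. The support is then covered by the disjoint closed sets $\{g\leq0\}$ and $\{\tilde g\geq0\}$. Being connected, it lies in one of them, so $q_A(v)=0$ or $q_A(\sigma v)=1$. $\blacksquare$

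\medskip
The \emph{logit law} takes $\varepsilon_j=-\log E_j$ with the $E_j$ i.i.d.\ standard exponential and independent of $\mathbf x$. It is admissible and has full support. The variables $e^{-U_j}$ are then independent exponentials with rates $w_j=e^{v_j}$, and the smallest wins. Thus $q_j^A(v)=w_j/\sum_{h\in A}w_h$.

\begin{lemma}\label{lem:poles}
Let $\mathbf p(t)$ be the logit choice probability vector at $w=(t,t,3^3,\ldots,3^J)$. If $ap_1(t)-bp_2(t)$ takes the same value at infinitely many $t>0$, then
\begin{equation}\label{eq:balance}
a\gamma_A=b\gamma_{\sigma A}\qquad\text{for all }A\in\mathcal M .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Put $m_A=|A\cap\{1,2\}|$ and $n_A=\sum_{k\in A\cap O}3^k$. Since $\sigma v=v$, \eqref{eq:p} gives
\[
ap_1(t)-bp_2(t)=\text{const}+\sum_{A\in\mathcal M}(a\gamma_A-b\gamma_{\sigma A})\,\frac{t}{m_At+n_A}.
\]
This rational function takes one value infinitely often, so it is constant. The fraction indexed by $A$ has a pole at $-n_A/m_A$. These poles are distinct: the base-three expansion of $2n_A/m_A$ has the digit $2/m_A\in\{1,2\}$ in the positions $A\cap O$ and zeros elsewhere, and so determines $A$. No pole can cancel another, so every coefficient vanishes. $\blacksquare$

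\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}.}
Let $(a,b)$ satisfy \eqref{eq:balance}. In the two sums in \eqref{eq:p}, the menu $\{1\}$ contributes nothing. The menu $\{1,2\}$ contributes $\pm\frac12\gamma_{\{1,2\}}D_{\{1,2\}}$, because $q_{\{1,2\}}(v)+q_{\{1,2\}}(\sigma v)=1$. Therefore
\begin{equation}\label{eq:identity}
a(p_1-\pi_1^*)-b(p_2-\pi_2^*)=\frac{a+b}{2}\,\gamma_{\{1,2\}}D_{\{1,2\}}+a\sum_{A\in\mathcal M}\gamma_AD_A .
\end{equation}
Also, $D_{\{1,2\}}=0$ forces $q_{\{1,2\}}(v)=\frac12$, so Lemma~\ref{lem:sign} gives $\sgn D_{\{1,2\}}=\sgn(v_1-v_2)$.

\textbf{A.} The equations \eqref{eq:minors} say that the $2\times2$ minors of $C$ vanish, since a minor formed from two menus containing $\{1,2\}$ is always zero. Next, $\rank C<2$ means that \eqref{eq:balance} has a solution $(a,b)\neq(0,0)$. For such a solution, \eqref{eq:identity} vanishes when $v_1=v_2$, which gives the hyperplane. Conversely, when the index differences range over $\mathbb R^{J-1}$, every $\mathbf p(t)$ lies in $\mathcal I$. By Lemma~\ref{lem:poles}, the coefficients of a two-coordinate hyperplane containing $\mathcal I$ then solve \eqref{eq:balance}.

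\textbf{B.} The rows of $C$ are proportional, so $(a,b)=(\Gamma_2,\Gamma_1)$ solves \eqref{eq:balance}. Then \eqref{eq:identity} writes $H(\mathbf p)$ as a nonnegative combination of the $D_A$, and Lemma~\ref{lem:sign} gives (Bii). If $\gamma_{\{1,2\}}>0$, then $D_{\{1,2\}}$ has positive weight, since $\Gamma_1+\Gamma_2>0$. This gives (Bi). If $\gamma_{\{1,2\}}=0$, connectedness puts each of $1$ and $2$ in an active menu meeting $O$, so $\Gamma_1,\Gamma_2>0$. Then $\mathcal M$ contains an active menu, and every such menu has positive weight. Under full support $0<q_A(v)<1$, so Lemma~\ref{lem:sign} gives (Biii).

\textbf{C.} The equality $C=0$ says that no active menu meets both $\{1,2\}$ and $O$, and connectedness then requires $\gamma_{\{1,2\}}>0$. Apply \eqref{eq:identity} with $(a,b)=(1,0)$ and $(0,1)$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:three}.}
The lines in the plane $p_1+p_2+p_3=1$ are exactly the two-coordinate hyperplanes. Theorem~\ref{th:main} thus gives Part~C and the first claim of Part~A.

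\textbf{A} (converse). Let $\rank C=2$ and fix an attainable $v$ with $v_1=v_2\neq v_3$. Dividing the logit errors by $\lambda>0$ generates $\mathbf p(t)$ with $t=27e^{\lambda(v_1-v_3)}$. By Lemma~\ref{lem:poles}, three of these vectors are not collinear. Mixtures of the three corresponding laws are admissible, so $\mathcal I$ contains a triangle. Its interior lies in $\relint\Delta^B$ and is not contained in a line.

\textbf{B.} By (Bii), it suffices to show that $v_1\neq v_2$ and $H(\mathbf p)=0$ imply $\mathbf p\notin\relint\Delta^B$. The proof of Theorem~\ref{th:main}B shows that in this case $D_A=0$ for some active $A\in\mathcal M$. By Lemma~\ref{lem:sign}, $q_1^A(v)=q_2^{\sigma A}(v)\in\{0,1\}$. If $A=\{1,2,3\}$, the common value must be zero, so $3$ almost surely beats both rivals. If $A=\{1,3\}$, then $3$ almost surely beats both or almost surely loses to both. Thus $\mathbf p$ attains one of the bounds $\gamma_{\{3\}}\leq p_3\leq\sum_{A'\ni3}\gamma_{A'}$. These bounds hold throughout $\Delta^B$, and they are strict under the logit law because $A$ is active. Hence $\mathbf p\notin\relint\Delta^B$. $\blacksquare$

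\medskip
\noindent\textbf{Proof of Theorem \ref{th:all}.}

\textbf{A.} This is Komarova's calculation in the present notation. For $A\in\mathcal M$ with $\gamma_A+\gamma_{\sigma A}>0$, condition (ii) says that $c$ takes the value $c_A=(\gamma_A-\gamma_{\sigma A})/(\gamma_A+\gamma_{\sigma A})\in[-1,1]$ on $A\cap O$. Put $c_A=0$ for the other $A\in\mathcal M$. Within any menu the centered winning probabilities sum to zero, so a constant may be subtracted from their coefficients. By (i), menus inside $O$ contribute nothing to $L_c$. Subtracting $c_A$ within $A$ and $\sigma A$, and using (ii), gives
\[
L_c(\mathbf p)=\gamma_{\{1,2\}}D_{\{1,2\}}+\sum_{A\in\mathcal M}(1-c_A)\gamma_AD_A .
\]
The weights are nonnegative. If all were zero, then $\{1,2\}$ would be inactive, $c_A$ would be $1$ whenever $A$ is active, and $c_A$ would be $-1$ whenever $\sigma A$ is active. So $c$ would be constant on each active menu, which is impossible because $1$ and $2$ are connected and $c_1\neq c_2$. Lemma~\ref{lem:sign} now gives (Bi)--(Biii) as before.

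\textbf{B.} The hyperplane contains $\boldsymbol\pi^*\in\mathcal I$, so it is $\{L_c=0\}$ for some $c$. Use the logit law with $w_1=w_2=t$, and let $t,w_3,\ldots,w_J>0$ vary freely. Collecting menus with equal denominators gives an identity of rational functions
\[
0=L_c(\mathbf p)=\text{const}+\sum_{m=0}^{2}\ \sum_{\varnothing\neq S\subseteq O}\frac{N_{m,S}}{\ell_{m,S}},
\qquad
\ell_{m,S}=mt+\sum_{k\in S}w_k,
\]
where each $N_{m,S}$ is a linear form. No two denominators are proportional. Multiply by $\ell_{m,S}$ and evaluate at the points of $\{\ell_{m,S}=0\}$ where no other denominator vanishes. These points are dense in that hyperplane and $N_{m,S}$ vanishes at them, so $N_{m,S}$ is a multiple of $\ell_{m,S}$.

Since $N_{0,S}=\gamma_S\sum_{k\in S}c_kw_k$, this proves (i). For $A\in\mathcal M$, $m=m_A$ and $S=A\cap O$,
\[
mN_{m,S}=(\gamma_Ac_1+\gamma_{\sigma A}c_2)\,mt+(\gamma_A+\gamma_{\sigma A})\sum_{k\in S}c_kw_k .
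\]
Proportionality to $\ell_{m,S}$ therefore gives
\begin{equation}\label{eq:general}
\gamma_A(c_1-c_k)+\gamma_{\sigma A}(c_2-c_k)=0\qquad\text{for all }k\in A\cap O .
\end{equation}
If $c_1=c_2$, then (i) and \eqref{eq:general} make $c$ constant on every active menu. In that case $L_c$ vanishes on all of $\Delta^B$, contrary to the hypothesis. So $c_1\neq c_2$. Adding a constant to $c$ and rescaling it preserve the hyperplane, (i), and \eqref{eq:general}, so we may take $c_1=1$ and $c_2=-1$. Then \eqref{eq:general} is (ii). $\blacksquare$

\end{document}
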